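# On Unkept Promises, Lower Bounds and the Necessity of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volkovich [24] showed that if a circuit class $\mathcal C$ is efficiently learnable, then $\mathsf P^O\not\subseteq\mathsf{SIZE}(n^k)[\mathcal C]$ for every $k$ and every oracle $O$ consistent with the $\mathsf{PromiseBPP}$-complete problem CA. We call such an oracle a *completion*, and we ask whether learning is *necessary* for all completions to be hard. We show the following.

1. Either some completion satisfies $\mathsf P^O\subseteq\mathsf P/n^{1+o(1)}$, or general circuits are learnable in polynomial time with advice, infinitely often. Hence, if one-way functions exist, then $\mathsf{PromiseBPP}$ is deterministically compact in the sense of [24], for every circuit class and all polynomial size bounds.
2. If $\mathsf P$ has circuits of fixed polynomial size, then every completion is hard on average if and only if circuits are learnable in randomized polynomial time.
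3. Unconditionally, $\mathsf{EXP}^O\not\subseteq\mathsf{P/poly}$ for every completion $O$ if and only if $\mathsf{BPEXP}/1\not\subseteq\mathsf{P/poly}$.

The main tool is a stateless estimator of acceptance probabilities for adaptively chosen circuits. It has a key of length $n^{1+o(1)}$ and fails with probability $2^{-n}$, although its pseudorandom components have only polynomial security.

## 1 Introduction

Efficient learning algorithms imply circuit lower bounds [7,16]. For randomized learners, Volkovich [24] obtained fixed-polynomial lower bounds for $\mathsf{BPP}/1$. The advice bit tells the machine at which input lengths its promise of bounded error holds.

The same paper proposed a way around this bit. In the Circuit Approximation problem (CA), one must distinguish circuits that accept at least $3/4$ of their inputs from those that accept at most $1/4$. A *completion* is a language that solves CA, with arbitrary answers on the remaining circuits. A machine with a fixed completion as its oracle has no promise to keep. Theorem 4 of [24] says that a learner for $\mathcal C$ makes *every* completion hard:
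$$\mathsf P^O\not\subseteq \mathsf{SIZE}(n^k)[\mathcal C]\quad\text{for all completions $O$ and all $k$.}\tag{1}$$
The hard language may depend on $O$. The intersection of the classes $\mathsf P^O$ is $\mathsf{BPP}$, and [24] asks whether lower bounds pass to this intersection. It calls this property *compactness*.

We ask about the converse of that theorem. *Can anything other than a learning algorithm make every completion hard?* One trivial possibility is that $\mathsf P$ is hard already. One might expect many others, since a machine can force its oracle to commit to exponentially many arbitrary answers, and can choose later queries according to earlier commitments. We show that these commitments can be made so that they add almost no circuit complexity, unless circuits are learnable.

### 1.1 Our Results

Learning below means learning general circuits under the uniform distribution, with membership queries. Section 2 gives the definitions. One-way functions are required to be secure against polynomial-size circuits. Our main result is a dichotomy.

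**Theorem 1.** *At least one of the following holds.*

1. *There is a completion $O$ such that $\mathsf P^O\subseteq\mathsf P/n^{1+o(1)}$.*
2. *Circuits are learnable with advice infinitely often, and one-way functions do not exist.*

The advice length in the first item does not depend on the running time of the oracle machine. Consequently, (1) implies that either $\mathsf P\not\subseteq\mathsf{SIZE}(n^k)[\mathcal C]$ for all $k$, or the second item holds.

Earlier techniques give advice that grows with the machine. Adleman's argument [1] yields a completion in $\mathsf{P/poly}$, with advice depending on the length of the queries. The randomness stewards of Hoza and Klivans [12] simulate an oracle for $\mathsf{PromiseBPP}$ using fresh randomness linear in the number of queries, which is necessary in their model. For a single problem in $\mathsf{PromiseBPP}$, one-way functions easily give advice $n^{1+\varepsilon}$: first shorten the random string, and then apply Adleman's argument (compare [4]). That argument does not make the answers outside the promise agree between different computations.

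Theorem 1 answers the deterministic compactness question of [24] positively under the minimal cryptographic assumption, with almost no loss in size.

**Theorem 2.** *Suppose that one-way functions exist, or only that circuits are not learnable with advice infinitely often. Then $\mathsf{PromiseBPP}$ is deterministically compact with respect to every circuit class $\mathcal C$, for every non-decreasing size bound $f$ with $f(n^2)\le f(n)^{\mathcal O(1)}$. Moreover, a single completion $O$ satisfies, for all $\mathcal C$, $k$ and $\varepsilon>0$,*
$$\mathsf P\subseteq\mathsf{SIZE}(n^k)[\mathcal C]\implies\mathsf P^O\subseteq\mathsf{SIZE}(n^{k+\varepsilon})[\mathcal C].$$

Compactness is immediate if some completion lies in $\mathsf{BPP}$. This condition was characterized by pseudodeterminism in [5], and it is not known to follow from one-way functions. We know of no other earlier sufficient condition for Theorem 2's conclusion on $O$. Recent work on promise problems as oracles includes [11,18].

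The learner in Theorem 1 is non-uniform. We obtain a uniform learner, and an exact converse, by strengthening (1). Call a completion $O$ *hard on average* if, for every $k$, some language in $\mathsf P^O$ is $1/10$-far from all circuits of size $n^k$ at every sufficiently large length $n$.

**Theorem 3.** *If circuits are learnable, then every completion is hard on average. The converse holds if $\mathsf P\subseteq\mathsf{SIZE}(n^k)$ for some $k$. Hence, if every completion is hard on average, then $\mathsf{BPP}/1\not\subseteq\mathsf{SIZE}(n^k)$ for all $k$.*

In exponential time, compactness holds up to one bit of advice with no assumption at all.

**Theorem 4.** *For every circuit class $\mathcal C$, the following are equivalent.*

1. *$\mathsf{EXP}^O\not\subseteq\mathsf{P/poly}[\mathcal C]$ for every completion $O$.*
2. *$\mathsf{PromiseBPEXP}\not\subseteq\mathsf{P/poly}[\mathcal C]$.*
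3. *$\mathsf{BPEXP}/1\not\subseteq\mathsf{P/poly}[\mathcal C]$.*

Derandomizing $\mathsf{PromiseBPP}$ is known to imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ [13]. One might try to prove the same for $\mathsf{EXP}$ by constructing a hard language from an arbitrary subroutine for CA. By Theorem 4, this is possible exactly when $\mathsf{BPEXP}/1\not\subseteq\mathsf{P/poly}$.

### 1.2 Our Techniques and Ideas

**Answering Pseudorandomly.** To build an easy completion, we estimate the acceptance probability of a query $C$ on samples that a pseudorandom function assigns to $C$. If this fails for every choice of the function, we obtain a natural property [20], and hence a learner [3]. The minimax argument for this dichotomy follows Oliveira and Santhanam [19].

This handles most inputs of an oracle machine. To handle all $2^n$ inputs we need failure probability below $2^{-n}$, which polynomial security does not provide. The usual analysis of a majority vote does not apply either. Answers outside the promise reveal information about all the keys, so later queries are not independent of any of them.

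**Squaring the Failure Probability.** We combine two estimators $A,B$, each failing with probability $\delta$ on adaptive queries, with an estimator $R$ that is very reliable on *fixed* queries. We replace the answer of $R$ by that of $B$ when the two are close. We then replace the result by the answer of $A$ when those two are close. A single replacement of this kind appears in the reusable holdout of Dwork et al. [6].

The new step is to nest the replacements. Unless both $A$ and $B$ fail, each in a suitable auxiliary run, the real run equals one of two runs that do not involve $R$. The failure probability is therefore about $\delta^2$, while the error grows by a constant factor. After $\log n$ rounds it is $2^{-n}$. A sequence of increasing thresholds then merges the estimators for different input lengths into one language.

**Learning from a Hard Completion.** Theorems 3 and 4 use the easy witness method [15]. Random samples almost always give legal oracle answers. If no samples with small circuits do so, then checking legality is a natural property. In exponential time we use it to learn a $\mathsf{PSPACE}$-complete language length by length, following [14,23,7,24,19]. As in [21,24], an advice bit marks the lengths at which this works.

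### 1.3 Organization

Section 2 contains definitions and the results that we quote. Section 3 constructs the estimator. Section 4 proves Theorems 1 and 2, and Section 5 proves Theorems 3 and 4. Section 6 lists what remains open.

## 2 Preliminaries

**Definition 1 (Functions and Circuits).** We identify a Boolean function $f$ with its truth table. Its *size* is the least number of gates in a fan-in-two circuit computing it. Two functions are *$\varepsilon$-close* if they differ on at most an $\varepsilon$ fraction of inputs, and *$\varepsilon$-far* otherwise. We write $L|_n$ for the restriction of a language $L$ to length $n$.

As in [24], a *circuit class* $\mathcal C$ is a set of Boolean circuits in which inputs can be fixed without increasing the size. The classes $\mathsf{SIZE}(f)[\mathcal C]$ and $\mathsf{P/poly}[\mathcal C]\subseteq\mathsf{P/poly}$ consist of the languages with $\mathcal C$-circuits of size $\mathcal O(f)$ and of polynomial size, respectively.

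**Definition 2 (Completions).** We read every string $C$ as a circuit with at most $|C|$ inputs, and write $\mu(C)$ for its acceptance probability. A bit $b$ is *legal* for $C$ if $|b-\mu(C)|<3/4$. A *completion* is a language $O$ such that $O(C)$ is legal for every $C$.

A language is *consistent* with a promise problem $\Pi$ if it contains $\Pi_{YES}$ and avoids $\Pi_{NO}$. Thus completions are exactly the languages consistent with CA. The class $\mathsf P^\Pi$ is the intersection of $\mathsf P^O$ over all $O$ consistent with $\Pi$ [2,24]. A promise problem has small circuits if some consistent language does. A machine for $\mathsf{BPP}/1$ or $\mathsf{BPEXP}/1$ must have bounded error only when given the correct advice.

**Definition 3 (Compactness [24]).** A promise problem $\Pi$ is *deterministically compact* with respect to $\mathcal C$, for the size bound $f$, if $\mathsf P^\Pi\subseteq\mathsf{SIZE}(f)[\mathcal C]$ implies $\mathsf P^O\subseteq\mathsf{SIZE}(f^{\mathcal O(1)})[\mathcal C]$ for some $O$ consistent with $\Pi$. A class of promise problems is compact if all its members are.

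**Definition 4 (Learning).** Circuits are *learnable* if there is a randomized $\mathrm{poly}(s)$-time algorithm with the following property. Given $s$, a number $r\le s$, and membership queries to an $r$-variate function $f$ of size at most $s$, it outputs a circuit $1/s$-close to $f$ with probability at least $2/3$. Circuits are *learnable with advice infinitely often* if this can be done for infinitely many $s$, with $\mathrm{poly}(s)$ advice bits that depend only on $s$.

**Definition 5 (Natural Properties).** An *$(s,S)$-natural property* is a circuit of size at most $S$, with $2^m\le S$ inputs for some $m$, that accepts at least half of all $m$-variate functions and rejects every function of size at most $s$.

We use the following known results. The first is the reduction of Carmosino et al., stated for a single length; see also [19].

**Lemma 1 ([3]).** *There are a constant $a$ and a randomized algorithm with the following property. Let $s\ge\max(2,r,\log S)$. Given an $(s^a,S)$-natural property and membership queries to an $r$-variate function $f$ of size at most $s$, the algorithm runs in time $\mathrm{poly}(s,S)$ and outputs a circuit $1/s$-close to $f$ with probability at least $9/10$.*

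**Lemma 2 ([9,10,20]).** *If one-way functions exist, then for every $c$ there are only finitely many $s$ for which an $(s,s^c)$-natural property exists.*

**Lemma 3 ([23]).** *There are a $\mathsf{PSPACE}$-complete language $L$ and a constant $b_L$ such that, for all large $r$:*

1. *$L|_r$ is computable in deterministic polynomial time with an oracle for $L|_{r-1}$;*
2. *$L|_r$ is computable at every point, in probabilistic polynomial time with bounded error, given an oracle for any function $r^{-b_L}$-close to it.*

**Lemma 4 ([22]).** *For every $\varepsilon>0$ there are $\varepsilon'>0$ and a polynomial-time map on truth tables with the following property. For large $m$, it sends each $m$-variate function of size greater than $2^{\varepsilon m}$ to an $\mathcal O(m)$-variate function that is $1/10$-far from all circuits of size $2^{\varepsilon' m}$.*

Finally, $M_1,M_2,\ldots$ is an enumeration of the deterministic polynomial-time oracle machines, with $M_e$ clocked at $(|x|+2)^e$ steps.

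## 3 Estimators for Adaptive Queries

Throughout this section $N$ is a sufficiently large integer, and all implicit constants are absolute.

**Definition 6 (Estimators).** An *estimator* is a random function $E$ from strings to $[0,1]$, determined by a random *key*. It is *$\eta$-accurate* on $C$ if $|E(C)-\mu(C)|\le\eta$. An *analyst* is a deterministic oracle circuit without inputs that makes at most $N$ adaptive queries, each of length at most $N$. The estimator is *$(\eta,\delta,S)$-sound* if, for every analyst of size at most $S$, with probability at least $1-\delta$ it is $\eta$-accurate on all queries in the analyst's run against it.

The goal of the section is the following lemma.

**Lemma 5.** *There are a constant $c$ and a deterministic polynomial-time algorithm $\mathsf{EST}$ with the following property. Let $2\le n,s\le N$, and suppose that there is no $(s,N^c)$-natural property. Then there is a random key $\kappa$ of length $\mathcal O(ns\log^2N)$ such that $\mathsf{EST}(\kappa,\cdot)$ is $(1/n,\,2^{-n},\,N)$-sound.*

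The running time of $\mathsf{EST}(\kappa,C)$ is polynomial in $|\kappa|+|C|$, which may be much smaller than $N$. We do not need to sample the key efficiently.

### 3.1 Constant Failure Probability

**Lemma 6.** *Let $S$ be large and $2^m\le S$. If there is no $(s,S^3)$-natural property, then there is a distribution $\mathcal G$ on $m$-variate functions of size at most $s$ such that*
$$\Pr_{g\sim\mathcal G}[T(g)=1]\le\mu(T)+1/100$$
*for every circuit $T$ of size at most $S$ with $2^m$ inputs.*

*Proof.* Suppose not. By the minimax theorem, there is a distribution on such circuits with $\mathbb E_T[T(g)-\mu(T)]>1/100$ for every $g$ of size at most $s$. By Hoeffding's inequality and a union bound over all truth tables, some average $\psi$ of $\mathcal O(2^m)$ of these circuits is everywhere within $1/1000$ of $y\mapsto\mathbb E_T[T(y)]$.

Let $\bar\psi$ be the mean of $\psi$, and put $\theta=\bar\psi+1/125$. Every $g$ of size at most $s$ has $\psi(g)>\theta$. By Markov's inequality, a uniform $y$ has $\psi(y)>\theta$ with probability at most $\bar\psi/\theta\le125/126$.

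Accept an $(m+7)$-variate function if one of the $128$ restrictions $y$ of its first seven variables has $\psi(y)\le\theta$. This rejects all functions of size at most $s$, and accepts a fraction at least $1-(125/126)^{128}>1/2$. It is computed in size $\mathcal O(2^mS)\le S^3$, a contradiction. ∎

We now define the basic estimator for an accuracy parameter $\gamma\ge N^{-5}$. Let $p$ be the least prime above $100N^3$. Choose $w=\mathcal O(\gamma^{-2}\log N)$ so that $2Ne^{-2w\gamma^2}\le1/200$.

For $\alpha\in\mathbb F_p$, let $h_\alpha(C)$ be the value at $\alpha$ of the monic polynomial of degree $|C|$ whose other coefficients are the bits of $C$. Two distinct strings of length at most $N$ collide for at most $N$ values of $\alpha$. (Hashing the queries in this way is Levin's domain extension [17].)

Let $g(\beta,u,v)$ be a Boolean function of $\beta\in\mathbb F_p$, $u\in[w]$ and $v\in[N]$. We view it as an $m$-variate function with $2^m=\mathrm{poly}(N)$. For each $\beta$, its *block* $\beta$ consists of the $w$ samples $(g(\beta,u,1),\ldots,g(\beta,u,N))$. For $|C|\le N$ define
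$$E_{g,\alpha}(C)\triangleq\text{the fraction of the samples in block }h_\alpha(C)\text{ that $C$ accepts.}$$
The circuit $C$ reads only as many bits of each sample as it has inputs. For $|C|>N$ put $E_{g,\alpha}(C)=0$.

**Observation 1.** *Let $g$ and $\alpha$ be uniform and independent. Against any analyst, of any size, $E_{g,\alpha}$ is $\gamma$-accurate on all queries with probability at least $99/100$.*

*Proof.* Consider the ideal run, in which each new query receives a fresh random block. By Hoeffding's inequality, it contains an answer that is not $\gamma$-accurate with probability at most $1/200$. Its queries are independent of $\alpha$, so two distinct ones collide with probability at most $\binom N2N/p\le1/200$. Sampling the blocks of $g$ when they are first needed couples the real run with the ideal run, so that they coincide unless there is such a collision. ∎

**Lemma 7.** *There is a constant $c_0$ such that the following holds for all $S\ge N$. If there is no $(s,S^{c_0})$-natural property, then $E_{g,\alpha}$ is $(3\gamma,1/50,S)$-sound for some random $g$ of size at most $s$ and an independent uniform $\alpha$.*

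*Proof.* By Hoeffding's inequality and a union bound, some fixed list of $\mathcal O(N/\gamma^2)$ samples gives an estimate $\nu(C)$ that is $\gamma$-accurate for all $|C|\le N$.

Fix an analyst of size at most $S$. Let $T_\alpha$ be the circuit that takes the truth table of $g$, runs the analyst against $E_{g,\alpha}$, and accepts if some answer differs from $\nu$ by more than $2\gamma$. Its size is at most a fixed polynomial in $S$. It accepts whenever some answer has error greater than $3\gamma$, and it accepts only if some answer has error greater than $\gamma$.

Observation 1 therefore gives $\mathbb E_\alpha[\mu(T_\alpha)]\le1/100$. Draw $g$ from the distribution of Lemma 6 for this polynomial size bound. That distribution does not depend on the analyst or on $\alpha$, and $\Pr_{g,\alpha}[T_\alpha(g)=1]\le1/50$. ∎

### 3.2 Squaring the Failure Probability

For real numbers $x,y$ and $\tau>0$, define
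$$x\triangleright_\tau y\triangleq\begin{cases}x&\text{if }|x-y|\le\tau,\\ y&\text{otherwise.}\end{cases}$$
The result is always within $\tau$ of $y$. We apply this operation to estimators pointwise.

**Lemma 8.** *Let $A,B,R$ be independent estimators such that:*

- *$A$ and $B$ are $(\eta,\delta,S)$-sound;*
- *for each key of $A$, a circuit of size $Z$ computes $A(C)\triangleright_{4\eta}B(C)$ from $C$ and $B(C)$, for $|C|\le N$;*
- *for every fixed list of at most $2N$ strings of length at most $N$, with probability at least $1-\delta'$ the estimator $R$ is $\eta$-accurate on the whole list.*

*Then $E\triangleq A\triangleright_{4\eta}(B\triangleright_{2\eta}R)$ is $(7\eta,\ \delta^2+\delta',\ S-NZ)$-sound.*

*Proof.* Wherever $R$ is $\eta$-accurate, $B\triangleright_{2\eta}R$ is $3\eta$-accurate and $E$ is $7\eta$-accurate.

Fix an analyst of size at most $S-NZ$, and consider two auxiliary runs.

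- *Run 1* is its run against $A$. Let $F_1$ be the event that $A$ is not $\eta$-accurate on some query of Run 1.
- *Run 2* is its run against $A\triangleright_{4\eta}B$. Let $F_2$ be the event that $B$ is not $\eta$-accurate on some query of Run 2.

The event $F_1$ depends only on the key of $A$, and has probability at most $\delta$. Once that key is fixed, Run 2 is the run against $B$ of an analyst of size at most $S$. Hence $F_2$ has conditional probability at most $\delta$, and $\Pr[F_1\cap F_2]\le\delta^2$.

Both runs are independent of $R$. So, except with probability $\delta^2+\delta'$, the estimator $R$ is $\eta$-accurate on all queries of both runs, and at least one of $F_1,F_2$ does not occur. Assume this from now on.

**Case 1: $F_1$ does not occur.** On each query of Run 1, $A$ is $\eta$-accurate and $B\triangleright_{2\eta}R$ is $3\eta$-accurate. They are within $4\eta$ of each other, so $E=A$ on that query. By induction on the queries, the run against $E$ is Run 1.

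**Case 2: $F_2$ does not occur.** On each query of Run 2, both $B$ and $R$ are $\eta$-accurate. So $B\triangleright_{2\eta}R=B$ and $E=A\triangleright_{4\eta}B$ on that query. By induction, the run against $E$ is Run 2.

In either case $R$ is $\eta$-accurate on all queries of the real run, and hence $E$ is $7\eta$-accurate on them. ∎

*Proof (of Lemma 5).* Put $d=\lceil\log n\rceil$ and $\gamma=1/(24n^4)$. Let $E_0$ be the estimator of Lemma 7, for a size bound $S_0$ chosen below. Set
$$\eta_i=3\gamma\cdot7^i,\qquad \delta_i=2^{-2^i-1},\qquad t_i=2^{i+1}+3.$$
Define $E_{i+1}=A\triangleright_{4\eta_i}(B\triangleright_{2\eta_i}R)$, where $A$ and $B$ are copies of $E_i$, and $R$ is the pointwise median of $t_i$ copies of $E_0$. All copies are independent.

**Key Length and Running Time.** The number $K_i$ of copies of $E_0$ in $E_i$ satisfies $K_0=1$ and $K_{i+1}=2K_i+t_i$. Thus $K_i=(i+4)2^i-3$, and $K_d=\mathcal O(n\log n)$. Each copy is specified by $\alpha$ and a circuit for $g$, in $\mathcal O(s\log N)$ bits. We also put $n,N,p,w$ in the key. The total length is $\mathcal O(ns\log^2N)$, and it is at least $\max(n,\log N)$.

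Evaluating a copy on $C$ takes one hash, $w$ evaluations of $C$, and at most $w|C|$ evaluations of $g$. Since $w=\mathrm{poly}(n,\log N)$, the whole estimator is computable in time $\mathrm{poly}(|\kappa|+|C|)$. In particular, one bound $Z=\mathrm{poly}(N)$, independent of $S_0$, serves in all applications of Lemma 8.

**Soundness.** Choose $S_0=\mathrm{poly}(N)$ to be at least $N+dNZ$, and large enough for an analyst to ask any fixed list of $N$ queries. Choose $c$ so that $S_0^{c_0}\le N^c$.

On a fixed list of $2N$ strings, a copy of $E_0$ fails to be $\eta_0$-accurate somewhere with probability at most $1/25$. The median fails on the list only if more than half of the copies do. This has probability at most $2^{t_i}(1/25)^{t_i/2}\le2^{-t_i}$.

We have $1/50\le\delta_0$ and $\delta_i^2+2^{-t_i}\le\delta_{i+1}$. By Lemma 8 and induction, $E_i$ is $(\eta_i,\delta_i,S_0-iNZ)$-sound. Finally, $\delta_d\le2^{-n}$ and $\eta_d\le3\gamma(2n)^3=1/n$. ∎

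## 4 An Easy Completion from Hardness of Learning

In this section we merge the estimators for different input lengths. The difficulty is that later keys must not change the computations on short inputs, because those keys are too long to serve as advice there.

*Proof (of Theorem 1).* Suppose that for some constant $b$ there are $(s,s^b)$-natural properties for infinitely many $s$. Give such a property as advice to the algorithm of Lemma 1, with size parameter $\lfloor s^{1/a}\rfloor$. Together with Lemma 2, this proves the second item. So assume that no such $b$ exists.

Let $c$ be the constant of Lemma 5. For each fixed integer $q\ge2$ and all large $j$, there is no $(\lceil2^{j/q}\rceil,2^{cqj})$-natural property. Hence there are a large $j_0\ge5$ and a non-decreasing unbounded sequence of integers $2\le q_j\le j$, for $j\ge j_0$, such that there is no $(s_j,N_j^c)$-natural property, where
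$$s_j=\lceil2^{j/q_j}\rceil,\qquad N_j=2^{jq_j}.$$
Apply Lemma 5 with $n=2^{j+1}$, $s=s_j$ and $N=N_j$. Its keys have length $\mathcal O(2^js_jj^4)=2^{j(1+o(1))}$.

**The Construction.** At stage $j\ge j_0$ we fix one such key $\kappa_j$, and write $\hat\mu_j=\mathsf{EST}(\kappa_j,\cdot)$. Put $\tau_j=1/8-2^{1-j}>0$. Start from $O_{j_0-1}=\emptyset$, and define
$$O_j(C)\triangleq\begin{cases}1&\text{if }\hat\mu_j(C)\ge1/2+\tau_j,\\ 0&\text{if }\hat\mu_j(C)\le1/2-\tau_j,\\ O_{j-1}(C)&\text{otherwise.}\end{cases}$$

Suppose that the earlier keys are fixed and that $|x|\le2^j$. The computation $M_e^{O_j}(x)$ is then the run against $\hat\mu_j$ of an analyst with $x$ and the earlier keys hard-wired. The analyst's size, and the number and lengths of its queries, are at most $2^{c'ej}$ for an absolute constant $c'$.

Call the pair $(e,x)$ *active* at stage $j$ if $|x|\le2^j$ and $e\le q_j/c'$. For an active pair these quantities are at most $N_j$. Every pair is active from some stage on.

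There are fewer than $j\cdot2^{2^j+1}<2^{2^{j+1}}$ active pairs. By Lemma 5 and a union bound, we can choose $\kappa_j$ so that
$$\hat\mu_j\text{ is }2^{-j-1}\text{-accurate on every query of }M_e^{O_j}(x),\text{ for every active }(e,x).\tag{2}$$

**Active Computations Do Not Change.** Let $(e,x)$ be active at stage $j$, and therefore also at stage $j+1$. Suppose that the runs $M_e^{O_j}(x)$ and $M_e^{O_{j+1}}(x)$ agree up to a query $C$. Since $C$ occurs in both runs, (2) applies at both stages and gives
$$|\hat\mu_j(C)-\hat\mu_{j+1}(C)|\le2^{-j}=\tau_{j+1}-\tau_j.$$
If $\hat\mu_{j+1}(C)\ge1/2+\tau_{j+1}$, then $\hat\mu_j(C)\ge1/2+\tau_j$, so both oracles answer $1$. Symmetrically, if $\hat\mu_{j+1}(C)\le1/2-\tau_{j+1}$, both answer $0$. In the remaining case they agree by definition. By induction on the queries and then on the stages, $M_e^{O_i}(x)$ has the same queries and answers for all $i\ge j$.

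**The Limit.** Apply this to a machine that queries its own input. For each $C$, the value $O_j(C)$ is eventually constant; call it $O(C)$. Moreover, $\hat\mu_j$ is eventually $1/8$-accurate on $C$, and $\tau_j<1/8$. So $O(C)=1$ if $\mu(C)\ge3/4$, and $O(C)=0$ if $\mu(C)\le1/4$. Thus $O$ is a completion.

Fix $e$, let $|x|=n$ be large, and put $j=\lceil\log n\rceil$. The pair $(e,x)$ is active at stage $j$, so $M_e^O(x)=M_e^{O_j}(x)$. The right-hand side is computable in polynomial time from $x$ and $\kappa_{j_0},\ldots,\kappa_j$. These keys have total length $n^{1+o(1)}$. ∎

*Proof (of Theorem 2).* The second item of Theorem 1 fails, so let $O$ be the completion given by the first. For large $n$, each language in $\mathsf P^O$ is obtained at length $n$ from a language in $\mathsf P$ at length $n^{1+o(1)}\le n^2$, by fixing input bits. Hence $\mathsf P\subseteq\mathsf{SIZE}(n^k)[\mathcal C]$ implies $\mathsf P^O\subseteq\mathsf{SIZE}(n^{k+\varepsilon})[\mathcal C]$. Likewise, $\mathsf P\subseteq\mathsf{SIZE}(f)[\mathcal C]$ implies $\mathsf P^O\subseteq\mathsf{SIZE}(f(n^2))[\mathcal C]$.

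Now let $\Pi\in\mathsf{PromiseBPP}$, and let $\rho$ be a polynomial-time reduction from $\Pi$ to CA. The language $O'=\rho^{-1}(O)$ is consistent with $\Pi$, and $\mathsf P^{O'}\subseteq\mathsf P^O$. Since $\mathsf P\subseteq\mathsf P^\Pi$, compactness follows. ∎

## 5 Uniform Learning from Hard Completions

**Definition 7 (Tests).** A randomized algorithm on $m$-variate truth tables is a *$\sigma$-test* if it accepts at least half of them with probability at least $2/3$, and accepts each function of size at most $\sigma$ with probability at most $1/3$.

**Observation 2.** *From a $\sigma$-test running in time $t\ge2^m$, one can construct a $(\sigma,\mathrm{poly}(t))$-natural property in time $\mathrm{poly}(t)$, with probability at least $9/10$.*

To see this, take the majority of $\mathcal O(2^m)$ repetitions, fix their coins at random, and apply a union bound over the truth tables.

### 5.1 Polynomial Time

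*Proof (of Theorem 3).* **From Learning to Hardness.** Fix a completion $O$. It allows us to estimate $\mu(C)$ within $1/q$ in deterministic time $\mathrm{poly}(|C|,q)$. For each multiple $\theta\in[0,1]$ of $1/(2q)$, query the circuit that runs $C$ on $\mathcal O(q^2)$ samples and checks whether at least a $\theta$ fraction is accepted. Output the largest $\theta$ that is answered $1$.

Clock the learner at $s^b$ steps. For large $m$, put $s=\lfloor2^{m/(2b)}\rfloor$. Let $W(y,\rho)=1$ if the learner, run with coins $\rho$ on the $m$-variate target $y$, does not output a circuit $1/10$-close to $y$. The learner has at most $2^{2^{m/2}+1}$ possible outputs, and each is $1/10$-close to a $2^{-\Omega(2^m)}$ fraction of all functions. Hence $\mu(W)\ge0.99$.

As in [8], fix the bits of $y$ one at a time. At each step estimate the two conditional acceptance probabilities within $2^{-m}/100$, and keep the value with the larger estimate. In time $2^{\mathcal O(m)}$ this yields $y$ with $\Pr_\rho[W(y,\rho)=1]\ge0.97$. The learner fails on $y$, so $y$ has size greater than $s$.

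Apply Lemma 4 to $y$, with $m=\lceil(k/\varepsilon')\log n\rceil$, and evaluate the resulting function on a prefix of the $n$-bit input. This defines a language in $\mathsf P^O$. By averaging over the remaining input bits, it is $1/10$-far from all circuits of size $n^k$ for large $n$.

**From Hardness to Learning.** Suppose that $\mathsf P\subseteq\mathsf{SIZE}(n^k)$ and that circuits are not learnable. We build a completion that is not hard on average, by finite extensions.

Suppose that legal answers have been fixed for all strings of length at most $\ell$, and let $e$ and $n_0$ be given. We find $n\ge n_0$ and a legal finite extension that determines $M_e$ on $\{0,1\}^n$ and makes it $1/10$-close to a circuit of size $n^{k+1}$. Treating all pairs $(e,n_0)$ in turn gives the required completion.

For large $n$, take the basic estimator with $N=(n+2)^e$ and $\gamma=1/10$. For a truth table $y$, let $B_{y,\alpha}$ be the oracle that uses the fixed answers up to length $\ell$, and rounds $E_{y,\alpha}$ to the nearest bit on longer strings. Let $\mathrm{err}_y(x,\alpha)$ be the maximum of $|B_{y,\alpha}(C)-\mu(C)|$ over the queries $C$ of $M_e^{B_{y,\alpha}}(x)$ with $|C|>\ell$. It is $0$ if there are none.

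By Observation 1, $\mathrm{err}_y(x,\alpha)>0.6$ with probability at most $0.01$ over uniform $y,x,\alpha$. So at least half of all $y$ satisfy
$$\Pr_{x,\alpha}[\mathrm{err}_y(x,\alpha)>0.6]\le0.02.$$
Let $V_n(y)$ sample a large constant number of pairs $(x,\alpha)$, estimate each $\mathrm{err}_y(x,\alpha)$ within $0.05$ using fresh randomness, and accept if at most $6\%$ of the estimates exceed $0.65$. This takes time $\mathrm{poly}(n)$. It accepts the above $y$ with probability at least $2/3$. It accepts with probability at most $1/3$ whenever $\Pr_{x,\alpha}[\mathrm{err}_y(x,\alpha)\ge3/4]>1/10$.

If $V_n$ were an $n$-test for all large $n$, then Observation 2 and Lemma 1, with $n=s^a$, would make circuits learnable. Hence, for infinitely many $n$, there are $y$ of size at most $n$ and a value $\alpha$ such that $\mathrm{err}_y(x,\alpha)<3/4$ for at least $9/10$ of the inputs $x$. On these inputs all answers are legal.

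Extend the oracle up to length $N$ by $B_{y,\alpha}$ wherever that is legal, and by the opposite bit elsewhere. This preserves the runs on those inputs. The function $x\mapsto M_e^{B_{y,\alpha}}(x)$ is computed by a fixed polynomial-time algorithm from $x$, $\alpha$ and a circuit for $y$, which occupy $\mathcal O(n\log n)$ bits. So it has size $\mathcal O((n\log n)^k)\le n^{k+1}$ when $n$ is large.

**The Lower Bound.** If every completion is hard on average, then either $\mathsf P\not\subseteq\mathsf{SIZE}(n^k)$ for all $k$, or circuits are learnable. In the latter case apply [24, Theorem 2], whose proof uses the learner only under the uniform distribution. ∎

### 5.2 Exponential Time

**Lemma 9.** *Suppose that $\mathsf{BPEXP}/1\subseteq\mathsf{P/poly}$. Let $V(z,y)$ be a randomized algorithm that runs in time $2^{\mathcal O(n)}$ on $z\in\{0,1\}^n$ and a $5n$-variate truth table $y$. Then there is $k$ such that $V(z,\cdot)$ is not an $n^k$-test for any $n\ge2$ and $z\in\{0,1\}^n$.*

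*Proof.* Call $(n,k)$ *good* if $V(z,\cdot)$ is an $n^{bk}$-test for some $z\in\{0,1\}^n$. The constant $b$ is fixed below. For a good pair, some $5n$-variate function has size greater than $n^{bk}$, so $n^{bk}\le2^{\mathcal O(n)}$. Thus each $n$ is good for only finitely many $k$, and goodness is preserved when $k$ decreases. If the lemma fails, then every $k$ is therefore good for infinitely many $n$.

Define a language $H$ as follows. Suppose that the input length is $n^2+k$, where $n$ is large, $1\le k\le n$, and $(n,k)$ is good. Then $H$ applies to the first $\lceil2k\log n\rceil$ input bits the lexicographically first function of size greater than $n^k$ on that many variables. Such a function exists by counting. At all other lengths $H$ is empty. Since $k$ can be arbitrarily large, $H\notin\mathsf{P/poly}$. We obtain a contradiction by showing that $H\in\mathsf{BPEXP}/1$.

The input length determines $(n,k)$, and the advice bit says whether this pair is good. Suppose that it is. The value of $H$ is computable in space $n^{\mathcal O(k)}$. So it reduces, in time $n^{\mathcal O(k)}$, to the language $L$ of Lemma 3 at lengths at most $r_0=n^{\mathcal O(k)}$.

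By hypothesis $L\in\mathsf{P/poly}$. Choose a constant $b'\ge2$, independent of $n$ and $k$, such that $s=n^{b'k}$ is at least $r_0$, at least $3r_0^{b_L}$, and at least the size of each $L|_r$ with $r\le r_0$. Put $b=ab'$. Then $\mathrm{poly}(s)\le2^{\mathcal O(n)}$.

We build exact circuits for $L|_r$ in order of increasing $r$, starting from tables at constant lengths. Given a circuit for $L|_{r-1}$, proceed as follows.

- Answer membership queries to $L|_r$ by the first part of Lemma 3.
- For each $z\in\{0,1\}^n$, make $n^2$ independent attempts to apply Observation 2 and Lemma 1 to $V(z,\cdot)$, enforcing the time bounds.
- Estimate the distance of each output from $L|_r$ within $1/s$, and keep the output with the smallest estimate.
- Apply the corrector of Lemma 3 to this output, take the majority of $\mathcal O(r+n^2)$ repetitions, and fix their coins at random.

For at least one $z$, each attempt succeeds with constant probability. So the chosen output is $3/s$-close to $L|_r$, and the corrected circuit is exact, except with probability $2^{-\Omega(n^2)}$. Its size is $2^{\mathcal O(n)}$ regardless of the previous circuit, which was used only to answer queries. There are at most $r_0\le2^{\mathcal O(n)}$ rounds. The total time is therefore $2^{\mathcal O(n)}$, and the total error is $o(1)$. ∎

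*Proof (of Theorem 4).* To derive item 2 from item 3, append the advice bit to the input and promise that it is correct. Circuits for any consistent language give circuits for the original language, by fixing that bit.

To derive item 1 from item 2, let $C_x$ be the exponential-size circuit that maps the coins of the promise algorithm to its answer on $x$. For each completion $O$, the language $\{x: C_x\in O\}$ is in $\mathsf{EXP}^O$ and is consistent with the promise problem.

It remains to show that if item 3 fails, then so does item 1. If item 3 fails, then $\mathsf P\subseteq\mathsf{P/poly}[\mathcal C]$. Fixing the circuit description in the circuit evaluation problem gives $\mathsf{P/poly}[\mathcal C]=\mathsf{P/poly}$. So we may work with general circuits.

Let $K^O$ consist of the triples $(M,x,t)$, with $t$ in binary, such that $M^O$ accepts $x$ within $t$ steps. Every language in $\mathsf{EXP}^O$ reduces to $K^O$ in polynomial time. For every $O$, it is decided by one oracle machine $U$ that, on inputs of length $n$, runs in time $2^{\mathcal O(n)}$ and makes at most $2^n$ queries of length at most $2^n$.

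**Stages.** We maintain a table of oracle answers, initially empty. View a $5n$-variate function $y$ as $2^{3n}$ blocks, each containing $2^n$ samples of $2^n$ bits. The *stage* $(n,y)$ runs $U$ on all inputs of length at most $n$, in order. A query already in the table receives its recorded answer. A new query $C$ receives the majority value of $C$ on the next unused block, and this answer is recorded.

Interpret $z\in\{0,1\}^n$ as a padded list of earlier stages $(n_i,y_i)$, with $n_i<n$ and each $y_i$ given by a circuit. A malformed $z$ stands for the empty list. The algorithm $V(z,y)$ replays these stages and then performs the stage $(n,y)$. It estimates $\mu(C)$ for each new query of this last stage, so that all estimates are within $0.05$ with probability at least $2/3$. It accepts if each new answer is within $0.65$ of its estimate. This takes time $2^{\mathcal O(n)}$.

For uniform $y$, each new query is independent of the block that it receives. By Hoeffding's inequality, for large $n$ at least half of all $y$ give only new answers within $0.6$ of $\mu(C)$. These $y$ are accepted with probability at least $2/3$. Any $y$ that gives an illegal new answer is accepted with probability at most $1/3$.

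Let $k\ge1$ be given by Lemma 9. It follows that for all large $n$ and all $z\in\{0,1\}^n$, some $y$ of size at most $n^k$ gives only legal new answers.

**The Completion.** Take $n_1$ large and put $n_{j+1}=n_j^{k+1}$. Choose such a function $y_j$ for each $n_j$ in turn, with $z$ describing the preceding stages. This is possible because the first $j$ stages are described by $\mathcal O(n_j^k\log n_j)\le n_{j+1}$ bits. All recorded answers are legal, so the table extends to a completion $O$.

Let $n_{j-1}<n\le n_j$, so that $n_j\le n^{k+1}$. Replaying the first $j$ stages decides $K^O|_n$. This takes time $2^{\mathcal O(n^{k+1})}$ and uses $\mathrm{poly}(n)$ bits of advice. Since $\mathsf{EXP}\subseteq\mathsf{P/poly}$, we conclude that $K^O\in\mathsf{P/poly}$, and hence $\mathsf{EXP}^O\subseteq\mathsf{P/poly}$. ∎

## 6 Discussion and Open Questions

In [24], learning was a source of hard completions, and compactness was a proposed way to exploit them. Our results show that the two are closely tied: any failure of deterministic compactness for $\mathsf{PromiseBPP}$ at polynomial size bounds yields a learning algorithm. They do not remove the advice bit from the lower bounds of [24]. That would require compactness when learners do exist, which is the case that Theorem 2 leaves out.

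The first open question is whether the worst-case statement (1) alone implies $\mathsf{BPP}/1\not\subseteq\mathsf{SIZE}(n^k)[\mathcal C]$. The learner of Theorem 1 does not suffice for this, since its advice may be longer than the circuits that it learns.

A second question is whether the advice in Theorem 1 can be reduced to $\mathcal O(n)$. This would remove the $\varepsilon$ from Theorem 2.
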